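# THE RELAXATION METHOD WITH BARRIERS OF ORDER ABOVE TWO FOR SEMIALGEBRAIC PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

The relaxation method of Evtushenko and Zhadan [1] is shown to converge to a single point without the assumption that its stationary points are isolated. The data are semialgebraic and may be non-convex. The barrier is any continuous function $\xi(z)=z^\gamma(1+O(z^\beta))$, positive for $z>0$, with rational $\gamma>2$ and $\beta>\gamma/2-1$. Convergence is proved for bounded trajectories of the continuous version with $C^1$ data and regular equality constraints. For a $C^2$ objective on a polytope it is also proved for the discrete version, with arbitrary non-summable steps that keep the iterates interior and stay uniformly below the bound $2/(\lambda L)$ of [1]. The limit is a Kuhn–Tucker point if the constraints are affine or satisfy the Mangasarian–Fromovitz condition. Barriers of order below two are treated in [2, 3], and exact gradient flows in [4, 5].

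## 1 CONTINUOUS AND DISCRETE VERSIONS OF THE METHOD

The problem to be solved is

$$\min_{x\in X}F(x),\qquad X=\{x\in\mathbb R^n: g(x)=0,\ h(x)\le0,\ x\ge0\}.\tag{1.1}$$

Put $R=(g,h)$, $z(x)=(x,-h(x))\in\mathbb R^N$ and $X_0=\{x\in X:z(x)>0\}$. Gradients are written as columns, and scalar functions act on vectors componentwise. For $v=(v_g,v_h)$ put $\mu=(F_x+R_xv,\ v_h)\in\mathbb R^N$. A point of $X$ is a Kuhn–Tucker point if, for some $v$, we have $\mu^i\ge0$ and $\mu^iz^i=0$ for all $i$.

Let $\xi$ be continuous on $[0,\infty)$, with $\xi(0)=0$ and $\xi(z)>0$ for $z>0$. The continuous version of the method is

$$\begin{gathered}\dot x=-\operatorname{diag}\xi(x)\,(F_x+R_xv),\\ [R_x^\top\operatorname{diag}\xi(x)R_x+\operatorname{diag}\xi(-R)]v=-R_x^\top\operatorname{diag}\xi(x)F_x.\end{gathered}\tag{1.2}$$

It is well defined on $X_0$ if the columns of $g_x$ are linearly independent there. These equations say that $g_x^\top\dot x=0$ and $\dot z^i=-\xi(z^i)\mu^i$. Hence, for every vector $dx$ tangent to $X_0$,

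$$\sum_i\frac{\dot z^i\,dz^i}{\xi(z^i)}=-F_x^\top dx.\tag{1.3}$$

Elimination of $v$ gives $\dot x=-M(x)F_x$, where $0\preceq M(x)\preceq\operatorname{diag}\xi(x)$. The discrete version is

$$x_{k+1}=x_k-\alpha_kM(x_k)F_x(x_k).\tag{1.4}$$

Theorem 1 of [1] gives convergence of (1.2) to a Kuhn–Tucker point when $X$ is compact, the active gradients are linearly independent, and all stationary points are isolated. Theorem 5 of [1] carries this over to (1.4) for affine constraints, $\xi(z)=z$ and constant steps.

**Definition 1.** *The barrier $\xi$ is admissible of order $\gamma$ if $\gamma>2$ is rational and $\xi(z)=z^\gamma(1+O(z^\beta))$ as $z\to0$, for some $\beta>\gamma/2-1$.*

An admissible barrier need not be differentiable, monotone or semialgebraic.

**Theorem 1.** *Let $F,g,h$ be semialgebraic and of class $C^1$, let the columns of $g_x$ be linearly independent on $X_0$, and let $\xi$ be admissible. Then every bounded maximal solution of (1.2) in $X_0$ exists for all $t\ge0$, has finite length, and converges to a point $x_*\in X$. If $g,h$ are affine, or if the Mangasarian–Fromovitz condition holds at $x_*$, then $x_*$ is a Kuhn–Tucker point.*

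**Theorem 2.** *Under the hypotheses of Theorem 1, let $g,h$ be affine, $X$ compact and $F$ of class $C^2$. Put $\lambda=\sup_{X_0}\|M\|$ and $L=\max_X\|F_{xx}\|$. Suppose that the iterates (1.4) lie in $X_0$ and that*

$$0<\alpha_k\le\bar\alpha,\qquad \bar\alpha\lambda L<2,\qquad \sum\alpha_k=\infty.$$

*Then $\sum|x_{k+1}-x_k|<\infty$, and $x_k$ converges to a Kuhn–Tucker point.*

The polytope may be degenerate, and strict complementarity is not required. By (1.3) we have $|\dot z^i|\le C\sqrt{\xi(z^i)}\le C'z^i$. Thus all steps below a fixed positive number keep the iterates in $X_0$.

Convex problems with linear constraints are studied in [6, 7]. Without convexity, Tseng, Bomze and Schachinger [2] obtained convergence of the iterates for quadratic $F$ and powers $\gamma<2$. Chen, Fan and So [3] proved convergence of Bregman methods for subanalytic objectives, and of mirror flows for definable ones. Their kernels correspond to subanalytic $\xi$ with $\int_0dz/\sqrt{\xi}<\infty$, that is, again to orders below two. They use the substitution $y=\int dz/\sqrt\xi$, which we also adopt. For $\gamma>2$ it sends the boundary to infinity, and their argument no longer applies.

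Non-oscillation of exact gradient trajectories has recently been established for analytic and for definable potentials [4, 5]. Where such a result covers the unbounded flow in the variables $y$, it gives the convergence in Theorem 1 for $\xi(z)=z^\gamma$, and no novelty is claimed for that special case. Such results do not apply to a merely continuous barrier or to an arbitrary sequence of steps. Both are handled here by one theorem on perturbed gradient curves, Theorem 3. To our knowledge, Theorem 2 is new even for non-convex quadratic $F$, $\xi(z)=z^3$ and a constant step. The order $\gamma=2$, irrational orders and non-semialgebraic data are not covered.

The following example shows that for $\gamma=4$ the condition $\beta>1$ in Theorem 1 cannot be weakened to $\beta=1$. Let

$$\xi(z)=\frac{z^4}{1+\varepsilon z\cos\ln z}\quad(0<z\le2),\qquad\varepsilon=\frac1{20}.$$

Write $p_i=1/x^i$ for $i=1,2$. Minimize the fourth coordinate $x^4$ subject to $x^3=p_2-2p_1$ and $1/x^4=p_1+2p_2$. After denominators are cleared, these constraints are polynomial. Apply (1.3) to the tangent vector $(dp_1,dp_2,dx^3,dx^4)=(-2,1,5,0)$. This gives the first integral

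$$x^3+5\int_1^{x^3}\frac{du}{\xi(u)}+\varepsilon(\sin\ln p_2-2\sin\ln p_1).$$

Start from $p_1=10$, $p_2=21$. Then $|x^3-1|\le6\varepsilon$ at all times and $x^4$ decreases, so the trajectory is bounded. Since $X_0$ contains no stationary point, $x^4\to0$. Hence $p_1\to\infty$ and $p_2/p_1\to2$. The last term of the first integral has no limit, so $x^3$ has none.

## 2 AUXILIARY FACTS ON ORDERED FIELDS

Below, $K$ and $E$ are real closed fields containing $\mathbb R$, all derivations vanish on $\mathbb R$, and $C$ denotes various real constants. We use Tarski's transfer principle, semialgebraic choice, piecewise monotonicity and uniform finiteness [8].

An element is *bounded* if its modulus is less than some real number. The symbols $O(p)$ and $o(p)$ denote bounded and infinitesimal multiples of $p$, and $p\sim q$ means $p=q+o(q)$. The real closure of $E(r)$ is written $E\langle r\rangle$. An extension of $E$ is *immediate* if each of its non-zero elements is equivalent, in the sense of $\sim$, to an element of $E$.

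For a derivation $\delta$ of $K$ put

$$J_\delta=\{j\in K:|j|\le\delta\theta\text{ for some bounded }\theta\in K\}.$$

This is a convex additive subgroup of $K$.

Let $\Phi$ be a semialgebraic $C^1$ map on a semialgebraic $C^1$ manifold $\mathcal M$, both defined over $\mathbb R$, and let $y\in\mathcal M(K)$. Then $\delta y$ is tangent to $\mathcal M$ at $y$, and $\delta(\Phi(y))=d\Phi(\delta y)$. Indeed, $y$ is a generic point of a Nash cell in $\mathcal M$ on which $\Phi$ is algebraic, and one differentiates the polynomial relations.

The following principle will be used repeatedly.

**(P)** *If a semialgebraic function takes its values in a convex subgroup $J\ne K$, then its modulus is bounded by one element of $J$.*

Indeed, the supremum of the modulus exists in $K$ and is at most twice some value of the modulus.

A *Hardy field* is a field of germs of real functions at $t=+\infty$ that is closed under differentiation. Its elements are eventually monotone. Fix a maximal Hardy field $H$. It contains $\mathbb R(t)$, is real closed, and is closed under integration and exponentiation. Write $\rho^\dagger=\rho'/\rho$. Let $I$ be the set of integrable germs in $H$; it is the group $J_\delta$ for $\delta=d/dt$.

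Aschenbrenner, van den Dries and van der Hoeven proved that $H$ is an $\omega$-free, newtonian, Liouville closed $H$-field [9, Introduction and Theorem 11.19]. They also proved that such a field has no proper differentially algebraic $H$-field extension with the same constants [10, Theorem 16.0.3]. We need only the following consequence.

**(A)** *Let $K\supseteq H$ have finite transcendence degree over $H$. Suppose that a derivation $\delta$ of $K$ extends $d/dt$ and that $\delta p>0$ whenever $p>\mathbb R$. Then $K=H$.*

To deduce (A), note that for $p\notin\mathbb R$ one of the elements $\pm p$ or $\pm1/(p-c)$, $c\in\mathbb R$, exceeds $\mathbb R$. So $K$ is an $H$-field with constant field $\mathbb R$. It is differentially algebraic over $H$ because its transcendence degree is finite.

The next lemma is standard valuation theory.

**Lemma 1.** *(i) If $p-c$ is equivalent to a non-zero element of $E$ for every $c\in E$, then $E\langle p\rangle$ is immediate over $E$.*

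*(ii) Let $r$ lie between two positive elements of $E$ and be equivalent to no element of $E$. Put $D=r\,\partial/\partial r$. Every non-zero $\theta\in E\langle r\rangle$ satisfies $\theta\sim cr^q$ and $D\theta=(q+o(1))\theta$, for some $c\in E$ and $q\in\mathbb Q$. If $\theta$ is bounded, then $D\theta=o(1)$. For every $\theta$ there is $\theta_0\in E$ such that either $\theta=\theta_0$ or $\theta-\theta_0\sim cr^q$ with $q\ne0$.*

**Proof.** In (i), factorization into linear and quadratic factors proves the assertion for polynomials in $p$. In (ii), the terms of a polynomial in $r$ have distinct orders, so one of them dominates. In a polynomial relation for a non-zero algebraic element, two terms have the same order. This extends both descriptions to the real closures.

An element $\theta\in E\langle r\rangle$ is the value at $r$ of a semialgebraic function over $E$. Suppose $|\theta|\le C$ and $D\theta\ge1/C$. These inequalities hold on an interval $(\rho_-,\rho_+)\ni r$ with positive ends in $E$, and $\rho_+/\rho_-$ is unbounded. On each subinterval $[\rho,2\rho]$ the function grows by at least $1/(2C)$, which is impossible. The same applies to $-\theta$. So $D\theta=o(1)$ for bounded $\theta$. Applying this to $\theta/(cr^q)$ gives the general formula.

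If the last assertion failed, then $E\langle\theta\rangle=E\langle r\rangle$ would be immediate over $E$ by (i), which it is not. $\square$

The following is a form of Kurdyka's argument [11].

**Lemma 2.** *Let $G$, $\omega\ge0$ and a bounded vector function $U$ be semialgebraic on a semialgebraic set $S$ over $K$. Suppose that $|dG|\le C\omega|dU|$ along semialgebraic $C^1$ arcs in $S$. Then there are a finite non-empty set $\Sigma\subset K$, containing the boundary of $G(S)$, and a bounded semialgebraic function $\psi$, smooth on $G(S)\setminus\Sigma$, such that on $S$*

$$\operatorname{dist}(G,\Sigma)\le C'\omega,\qquad \psi'(G)\,\omega\ge1\ \text{ if }G\notin\Sigma.$$

**Proof.** Put $m(c)=\inf\{\omega(s):G(s)=c\}$. Suppose $m=0$ on an interval. For every $\epsilon>0$ in $K$ choose $s_\epsilon(c)$, semialgebraically in $(\epsilon,c)$, with $G=c$ and $\omega<\epsilon$. The interval splits into a number of pieces, bounded independently of $\epsilon$, on which $s_\epsilon$ is $C^1$ and the components of $U$ are monotone. Its length is therefore at most $C\epsilon$ for every $\epsilon$, which is impossible. So $m$ has finitely many zeros.

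Away from these zeros choose $s(c)$ with $G=c$ and $\omega\le2m(c)$. Choose $\Sigma$ so that on each remaining interval $s$ is smooth and each derivative $(U^i\circ s)'$ is monotone and of constant sign. With suitable signs, $\psi=2C\sum\pm U^i\circ s$ satisfies $\psi'\ge1/m$. Monotonicity of the derivatives and boundedness of $U$ give $\psi'(c)\operatorname{dist}(c,\Sigma)\le C'$. $\square$

## 3 REDUCTION TO A PERTURBED GRADIENT SYSTEM

Let $\mathcal M\subset\mathbb R^N$ be a semialgebraic $C^1$ manifold with the Euclidean metric. Let $f$ be a semialgebraic $C^1$ function on it, and put $V=-\operatorname{grad}f$.

**Definition 2.** *A scheme is a semialgebraic set $\mathcal A$ of states $s=(y,W,\tau,\alpha,b)$, where $y\in\mathcal M$, $W\in T_y\mathcal M$, $0\le\tau\le\alpha\le\bar\alpha$ and $0\le b\le C$, with the following property. There are real $\Lambda,\varepsilon>0$ with $(\bar\alpha/2+\varepsilon)\Lambda<1$ such that, for every $K$, every $s\in\mathcal A(K)$ and every derivation $\delta$ of $K$,*

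$$|W-V(y)|\le(\tau+\varepsilon)b,\qquad b\le\Lambda|W-\delta y|+j\ \text{ for some }j\in J_\delta.\tag{3.1}$$

*Put $\varphi=\tau(\alpha-\tau)b^2/(2\Lambda)$. An orbit is a piecewise continuous map $t\mapsto s(t)\in\mathcal A$, defined for large $t$, such that $|y(t)|=O(t)$, and $y(t)$, $\varphi(t)$ are locally Lipschitz with right derivatives $W$ and $(\alpha-2\tau)b^2/(2\Lambda)$.*

Here $\alpha$ is the current step, $\tau$ is the time elapsed within it, and $b$ measures the error. Adding $\varphi$ to $f$ will spread the descent evenly over a step. This is what allows steps up to $2/(\lambda L)$.

Let $x(t)$ be the solution in Theorem 1 or, in Theorem 2, the polygonal line with $x(\alpha_0+\dots+\alpha_{k-1})=x_k$.

**Lemma 3.** *In both cases $x(t)$ exists for all $t\ge0$. There are a semialgebraic function $\chi$, with $z^{\gamma/2}\chi'(z)$ between two positive constants, and a scheme for which $y(t)=\chi(z(x(t)))$ is the first component of an orbit. Moreover, $V^i=-\mu^i/\chi'(z^i)$, where $\mu=(F_x+R_xv,v_h)$ for some $v=v(y)$.*

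**Proof.** Choose $Z$ larger than all $z^i$ on the closure of the trajectory, and on all of $X$ in the discrete case. Restrict $X_0$ by $z^i<Z$. Decrease $\beta$ slightly, keeping $\beta>\gamma/2-1$, so that it is rational and $(\sqrt{z^\gamma/\xi(z)}-1)z^{-\beta}$ is continuous on $[0,Z]$. Approximate this function by a polynomial $Q$. For any small $\varepsilon>0$ we obtain

$$\chi'(z)=z^{-\gamma/2}(1+z^\beta Q(z))>0,\qquad \Bigl|1-\frac1{\xi\chi'^2}\Bigr|\le\varepsilon^2z^\beta.$$

The exponent $-1$ does not occur in $\chi'$. So $\chi$ is semialgebraic, and $\chi(0+)=-\infty$.

Let $\mathcal M$ be the image of $X_0$ under $y=\chi(z(x))$, and let $f(y)=F(x)$. Both $f$ and $V$ are bounded. Denote by $P$ the orthogonal projector onto $T_y\mathcal M$, and put $\Gamma=\operatorname{diag}(1/(\xi\chi'^2))$. By (1.3), the image $W_0$ of the vector $-MF_x$ satisfies $V=P\Gamma W_0$. Applied with the barrier $1/\chi'^2$ in place of $\xi$, this gives the stated form of $V$. For $\xi$ itself it gives

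$$|W_0-V|\le\varepsilon b_0,\qquad b_0=\varepsilon|\operatorname{diag}(z^\beta)W_0|.\tag{3.2}$$

From now on we allow any tangent vector $W_0$ satisfying the semialgebraic condition (3.2). For small $\varepsilon$ this condition implies $|W_0-V|\le|W_0|/2$.

For any derivation $\delta$, the element $(z^i)^\beta\delta y^i$ is a bounded multiple of $\delta((z^i)^{\beta+1-\gamma/2})$. The last exponent is positive, so this element lies in $J_\delta$. Hence

$$b_0\le\varepsilon Z^\beta|W_0-\delta y|+j,\qquad j\in J_\delta.\tag{3.3}$$

In the continuous case $y(t)$ has bounded speed. The boundary is therefore not reached in finite time, and the solution is global. The states $(y,W_0,0,0,b_0)$ form the required scheme, with $\bar\alpha=0$ and $\Lambda=1$.

In the discrete case fix $\Lambda>\lambda L$ with $\bar\alpha\Lambda<2$. The constants $C$ below may depend on $\varepsilon$. The vector $z$ ranges over an open part of an affine space $Az=\text{const}$, where $A$ has full row rank. Regard $F$ as a function of $z$ and put $\Delta=\operatorname{diag}(1/\chi'(z))$. Then

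$$V=-\Delta(F_z+A^\top q),\qquad A\Delta V=0$$

for some $C^1$ function $q$. Differentiating both equations along a tangent vector $\eta$, we find

$$dV\eta=(2P-\mathrm{Id})BV-P\Delta F_{zz}\Delta\eta,\qquad B=\operatorname{diag}\bigl((1/\chi')'(z^i)\,\eta^i\bigr).$$

Since $\gamma>2$, we have $\|B\|\le C|\eta|$. Identity (1.3) holds with any vector in place of $F_x$. Taking for this vector the displacement $dx$ that corresponds to $\eta$, and using the Cauchy inequality, we get $|dx|^2\le\lambda\langle\Gamma\eta,\eta\rangle$. Consequently

$$\|dV\|\le(1+\varepsilon^2Z^\beta)\lambda L+C|V|,\tag{3.4}$$

$$F(x_{k+1})\le F(x_k)-\alpha_k(1-\bar\alpha\lambda L/2)\langle\Gamma W_0,W_0\rangle.$$

Writing $V_k$ for the value of $V$ at the $k$-th iterate, we obtain $\sum\alpha_k|V_k|^2<\infty$. In particular $\alpha_k|V_k|\to0$.

A step from $(y_0,W_0)$ is the curve $y(\tau)=\chi(z_0+\tau\Delta(z_0)W_0)$, $0\le\tau\le\alpha$. Denote its velocity by $W(\tau)$. We have $1/\chi'\le Cz$ and $|\chi''/\chi'|\le C/z$. So, when $\alpha|W_0|$ is small, the step lies in $\mathcal M$ and

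$$|W(\tau)-W_0|\le C_1\tau|W_0|^2.\tag{3.5}$$

It follows that $|V_{k+1}-V_k|\le C\alpha_k$ for large $k$. Together with $\sum\alpha_k=\infty$ and $\sum\alpha_k|V_k|^2<\infty$, this gives $V_k\to0$.

Let $\mathcal A$ consist of the states $(y(\tau),W(\tau),\tau,\alpha,b)$ of all steps with (3.2), $\alpha\le\bar\alpha$ and $|W_0|\le\varepsilon_1$, where

$$b=b_0+b_1+C_1|W_0|^2,\qquad b_1=\max_{0\le\tilde\tau\le\alpha}|dV\,W(\tilde\tau)|.$$

The first inequality in (3.1) follows from (3.2) and (3.5). The polygonal line is eventually an orbit, because $\alpha,b$ are constant during a step and $\varphi$ vanishes at its ends.

For the second inequality put $\zeta=|W-\delta y|$, and let $j$ denote various elements of $J_\delta$. For $0\le\tilde\tau\le\alpha$ the difference $y(\tilde\tau)-y$ is bounded. Hence

$$|W(\tilde\tau)-\delta(y(\tilde\tau))|\le\zeta+C|W_0|^2+j.\tag{3.6}$$

Since $\langle V(y_0),\delta y_0\rangle=-\delta(f(y_0))\in J_\delta$, we obtain

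$$\tfrac12|W_0|^2\le\langle V(y_0),W_0\rangle\le2\varepsilon_1(\zeta+C|W_0|^2)+j.$$

Thus $|W_0|^2\le8\varepsilon_1\zeta+j$ for small $\varepsilon_1$. Also $dV\,\delta(y(\tilde\tau))=\delta(V(y(\tilde\tau)))$ has its components in $J_\delta$. Combining this with (3.3), (3.4) and (3.6), we get

$$b\le\bigl[(1+\varepsilon^2Z^\beta)\lambda L+\varepsilon Z^\beta+C\varepsilon_1\bigr]\zeta+j.$$

It remains to choose $\varepsilon$, and then $\varepsilon_1$, small enough. $\square$

## 4 ESTIMATION OF THE LENGTH IN A MOVING FRAME

Fix a scheme and an orbit. For $a\in H^N$ put

$$d=|y-a|,\qquad\Phi=f(y)+\varphi+\langle a',y-a\rangle.$$

The symbol $\mathcal L$ denotes the right derivative along an orbit. It is computed by the chain rule and regarded as a function of the state. We use two kinds of frame. In each, a derivation $\delta_s$ of a field $K$ is attached to every state $s$ of a semialgebraic set $S$.

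*Ball frame.* Here $K=H$, $\rho\in H$, $\rho\ge1$, $S=\{s\in\mathcal A(H):d\le\rho\}$, and

$$u=\frac{y-a}\rho,\qquad G=\frac{\Phi+\rho^\dagger d^2/2}{\rho^2},\qquad\delta_s=\frac d{dt}.$$

*Sphere frame.* Here $K=H\langle r\rangle$ with $r>1$ as in Lemma 1(ii), and $\rho=r$. The set $S$ is a semialgebraic subset of $\{s\in\mathcal A(K):d=r\}$, and

$$u=\frac{y-a}d,\qquad G=\frac\Phi{d^2},\qquad\sigma=\frac{\mathcal Ld}d,\qquad\delta_s=\partial_t+\sigma(s)D.$$

The derivation $\partial_t$ extends $d/dt$ and satisfies $\partial_tr=0$.

In the sphere frame an element of $K$ is a $C^1$ function of $(t,d)$. It is defined for large $t$ and for $d$ in a *window* $\rho_-(t)<d<\rho_+(t)$, where $\rho_\pm\in H$ and $1\le\rho_-<r<\rho_+$. By quantifier elimination, a first-order statement true over $K$ is true over $\mathbb R$ for large $t$ and $d$ in some window. In the ball frame the same holds for large $t$. We shrink windows finitely many times without further mention. In both frames $\mathcal L\theta(s)=\delta_s\theta$ for $\theta\in K$.

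Put $Y=\mathcal Lu$, $\omega=|Y|+b/\rho$ and $U=(u,\tau,\alpha,b)$.

**Lemma 4.** *In both frames $|dG|\le C\omega|dU|$ along arcs in $S$. There is a real $\epsilon>0$ such that, for every $s\in S$,*

$$\mathcal LG(s)-\delta_s(G(s))\le-\epsilon\omega^2+j^2\quad\text{for some }j\in J_{\delta_s}.\tag{4.1}$$

**Proof.** Let $\eta\in T_y\mathcal M$, with $\eta\perp u$ in the sphere frame. For fixed $t$ and $\varphi$, the derivative of $G$ along $\eta$ is

$$-\langle Y,\eta\rangle/\rho+\langle W-V,\eta\rangle/\rho^2.$$

Since $|d\varphi|\le Cb|dU|$ and $\rho\ge1$, the first assertion follows.

Put $\zeta=W-\delta_sy=\rho(Y-\delta_su)$. This vector is tangent to $\mathcal M$, and in the sphere frame it is orthogonal to $u$. The operators $\mathcal L$ and $\delta_s$ agree on coefficients from $H$. Hence the left side of (4.1) equals

$$-\langle Y,Y-\delta_su\rangle+\rho^{-2}\bigl[\langle W-V,\zeta\rangle+\mathcal L\varphi-\delta_s\varphi\bigr].$$

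Choose $j\in J_{\delta_s}$ with $|\delta_su|\le j$, $|\delta_s\varphi|\le bj$ and $b\le\Lambda(|\zeta|+j)$. By (3.1) and the inequality $2b|\zeta|\le\Lambda|\zeta|^2+b^2/\Lambda$,

$$\langle W-V,\zeta\rangle+\mathcal L\varphi\le\varepsilon b|\zeta|+\frac{\tau\Lambda}2|\zeta|^2+\frac{\alpha-\tau}{2\Lambda}b^2\le\Bigl(\varepsilon+\frac{\bar\alpha}2\Bigr)\Lambda(|\zeta|+j)^2.$$

The last coefficient is less than one. So the left side of (4.1) is at most $-\epsilon_0|Y|^2+Cj^2$ for a fixed real $\epsilon_0>0$. Finally, $\omega\le C(|Y|+j)$. $\square$

For a semialgebraic function $\psi$ over $K$, at a point where it is smooth, the chain rule gives

$$\mathcal L\psi(G)(s)=\delta_s(\psi(G(s)))+\psi'(G)\bigl[\mathcal LG(s)-\delta_s(G(s))\bigr].\tag{4.2}$$

When $\psi$ comes from Lemma 2, we enlarge $\Sigma$ so that off $\Sigma$ it is a root of a polynomial with non-zero leading coefficient and discriminant. The corresponding real function is then jointly $C^1$ in all its arguments, including $t$.

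**Lemma 5.** *Let $J$ be a convex subgroup of $K$ with $0\ne J\ne K$. Suppose that, for each $s\in S$, every element of $J_{\delta_s}$ has the form $j+o(\omega(s))$ with $j\in J$. Then there are $\kappa\in J$ and a real $C$ such that*

$$\int\omega\,dt\le C+\int\kappa\,dt$$

*over every sufficiently late time interval on which the orbit stays in $S$ and, in the sphere frame, in a suitable window.*

**Proof.** Take $\Sigma,\psi$ from Lemma 2, with $\psi$ scaled so that $\psi'(G)\omega\ge2/\epsilon$. Suppose $G\notin\Sigma$ and $\omega\notin J$. Then all elements of $J_{\delta_s}$ are $o(\omega)$, and (4.1), (4.2) give

$$\mathcal L\psi(G)\le-\omega.\tag{4.3}$$

By (P), $\omega$ is bounded by an element of $J$ on the set where (4.3) fails. So there is $0<\kappa_1\in J$ such that (4.3) holds whenever $\operatorname{dist}(G,\Sigma)\ge\kappa_1$.

Let $c\in\Sigma$ and $Z=(G-c)/\kappa_1$. Where $|Z|\le1$, relations (4.1) and (4.2) give

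$$\kappa_1\mathcal LZ\le\kappa_1(j+o(\omega))-\epsilon\omega^2+(j+o(\omega))^2\le-\tfrac\epsilon2\omega^2+C(\kappa_1+j)^2,$$

with $0\le j\in J$ depending on the state. Apply (P) to the square root of the positive part of $\kappa_1\mathcal LZ+\epsilon\omega^2/2$. We obtain $\kappa_2\in J$, $\kappa_2\ge\kappa_1$, with $\kappa_1\mathcal LZ\le\kappa_2^2-\epsilon\omega^2/2$ wherever $|Z|\le1$. There we have

$$\mathcal L\frac{G-c}{\kappa_2}\le\Bigl|\mathcal L\frac{\kappa_1}{\kappa_2}\Bigr|+\kappa_2-\frac{\epsilon\omega^2}{2\kappa_2}\le\Bigl|\mathcal L\frac{\kappa_1}{\kappa_2}\Bigr|-\omega+C\kappa_2.\tag{4.4}$$

The set $G(S)$ is covered by finitely many closed intervals of two types. The first are the components of $\{c\in G(S):\operatorname{dist}(c,\Sigma)\ge\kappa_1\}$, on which we take the function $\psi$. The second are the intervals $|G-c|\le\kappa_1$, $c\in\Sigma$, on which we take $(G-c)/\kappa_2$. Extend each function beyond its interval by its end values, and let $\Psi$ be the sum of these functions of $G$.

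Along the orbit $\Psi$ is bounded and locally Lipschitz. At almost every time, each summand whose interval contains $G$ obeys (4.3) or (4.4), and there is at least one such summand. Every other summand has the derivative of one of its end values. Thus

$$\dot\Psi\le-\omega+\kappa_3+\sum_i|\mathcal L\theta_i|$$

for some $\kappa_3\in J$ and finitely many bounded $\theta_i\in K$. By the hypothesis and (P), the last sum is at most $\omega/2+\kappa_4$ on $S$, with $\kappa_4\in J$. Integration completes the proof. $\square$

In the ball frame the lemma applies with $J=I$. So if eventually $d\le\rho$, then $\omega$ is integrable along the orbit and $u(t)$ converges.

## 5 ESTIMATION OF THE DISTANCE FROM A HARDY CURVE

The next proof separates radial from angular motion, as in the proof of the gradient conjecture by Kurdyka, Mostowski and Parusiński [12].

**Lemma 6.** *If $a\in H^N$ and $d(t)=|y(t)-a(t)|$ is unbounded, then $0<\limsup d/\rho<\infty$ for some positive $\rho\in H$.*

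**Proof.** Suppose not. Then the positive elements of $H$ split into the set $P^+$, where $d/\rho\to0$, and the set $P^-$, where $\limsup d/\rho=\infty$. Both are non-empty and invariant under positive real factors, and $1\in P^-$. Adjoin $r$ with $P^-<r<P^+$, and use the sphere frame with $S=\{d=r\}$. There are two cases:

(a) for every $\rho\in P^-$, eventually $d>\rho$;

(b) for some $\rho_0\in P^-$, we have $d\le\rho_0$ at arbitrarily late times.

*Radial velocity.* For $c\in K$ put

$$\ell(c)=-2c-Dc,\qquad\partial_c=\partial_t+\ell(c)D,\qquad J_c=J_{\partial_c}.$$

The map $\ell$ is additive, and $\ell(c)=O(c)$ by Lemma 1. At a state $s\in S$ we have $W-a'=r(\sigma u+Y)$ and $Dy=r(u+Du)$, with $Y\perp u$ and $Du\perp u$. Therefore

$$D(r^2G)=-\langle V-a',Dy\rangle+D\varphi=-r^2(\sigma+O(\omega)).$$

So $\sigma=\ell(G)+O(\omega)$. For every $c\in K$ and every bounded $\theta$ it follows that

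$$\sigma-\ell(c)=O(|G-c|+\omega),\qquad\delta_s\theta=\partial_c\theta+(\sigma-\ell(c))D\theta,\qquad D\theta=o(1).\tag{5.1}$$

Each group $J_c$ contains $I$ and is bounded above in $K$. To see the latter, fix $\rho_+\in P^+$. For $\rho\in H$ with $1\le\rho\le\rho_+$ we have $|\rho^\dagger|\le|\rho_+^\dagger|+1$. If $\theta$ is bounded, then at such points of a window $\partial_t\theta=(\theta(\rho))'-\rho^\dagger D\theta$, with $(\theta(\rho))'\in I$. Hence $|\partial_t\theta|\le|\rho_+^\dagger|+2$ in $K$.

*Levels crossed in one direction.* Let $\Sigma=\{c_1<\dots<c_m\}$ be given by Lemma 2, and put $\Delta_i=c_{i+1}-c_i$. In case (b), call the gap $\Delta_i$ *negligible* if $\Delta_i(\rho)\in I$ for all sufficiently large $\rho\in P^-$. In case (a), no gap is called negligible. Call a gap *separating* if it is not negligible and $\Delta_i\notin J_{c_i}$.

For a separating gap put $Z_i=(G-c_i)/\Delta_i$. Where $1/3\le Z_i\le2/3$, Lemma 2 gives $\Delta_i=O(\omega)$, so $\omega\notin J_{c_i}$. By (5.1), all elements of $J_{\delta_s}$ are then $o(\omega)$. Relations (4.1) and (4.2) yield $\mathcal LZ_i<0$ there. In case (a), the orbit therefore ends on one side of the level $Z_i=z_i$, where $z_i=1/2$.

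In case (b) choose $\rho\in P^-$ inside the window with $\Delta_i(\rho)\notin I$. Let $\tilde G,\tilde\omega,\tilde\Sigma$ belong to the ball frame $(a,\rho)$. At $d=\rho$ we have $\tilde G=G+\rho^\dagger/2$. So $Z_i$ extends continuously from $d\ge\rho$ to $d\le\rho$ by the formula

$$Z_i=\frac{\tilde G-\rho^\dagger/2-c_i(\rho)}{\Delta_i(\rho)}.$$

Choose a real $z_i\in(1/3,2/3)$ that is not infinitely close to any value this formula takes for $\tilde G\in\tilde\Sigma$. On the level $Z_i=z_i$ in the ball, Lemma 2 gives $\tilde\omega\notin I$, and (4.1) gives $\mathcal LZ_i<0$. Thus $Z_i(t)<z_i$ immediately after every late time at which $Z_i(t)=z_i$. Again the orbit ends on one side of this level.

*Integrability of the radial error.* Let $S'\subset S$ be defined by these final inequalities, one for each separating gap. At late times the orbit lies in $S'$ whenever $d$ lies in a suitable window. The separating gaps divide $\Sigma$ into blocks. On $S'$, the distance from $G$ to one fixed block is at most $2\operatorname{dist}(G,\Sigma)$.

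Let $c$ be the least point of that block, and let $\eta$ be the sum of the negligible gaps. Let $J$ be the convex subgroup generated by $J_c$ and $\eta$; then $0\ne J\ne K$. If $c_i-c\in J$, then $J_{c_i}\subset J$, because $\partial_{c_i}-\partial_c=\ell(c_i-c)D$. A gap inside the block is negligible or belongs to $J_{c_i}$. By induction, all gaps inside the block lie in $J$.

Put $e=|\sigma-\ell(c)|$. By (5.1) and (P), we have $e\le C\omega+\kappa_0$ on $S'$ with $\kappa_0\in J$, and Lemma 5 applies to $S'$. Hence $\int e\le C+\int\kappa$ for some $\kappa\in J$. There is a bounded $\theta$ such that

$$\kappa\le\partial_c\theta+C\eta\le\mathcal L\theta+e/2+C\eta.$$

Over every late time interval spent in a suitable window we therefore have

$$\int e\,dt\le C+C\int\eta\,dt.\tag{5.2}$$

*Case (a).* Here $\eta=0$, so $\dot d/d-\ell(c)$ is integrable. By Lemma 1, $\ell(c)=\ell_0+\ell_1$, where $\ell_0\in H$ and either $\ell_1=0$ or $\ell_1\sim c_0r^q$ with $c_0\in H$, $q\ne0$. Put

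$$p_0=\exp\int\ell_0\,dt\in H,\qquad p_1=\exp\int\ell_1(t,d(t))\,dt.$$

Then $d\asymp p_0p_1$, where $\asymp$ means that the ratio stays between two positive constants. If $\ell_1\ne0$, then

$$(p_1^{-q})'=-qp_1^{-q}\ell_1\asymp-qc_0p_0^q.$$

So $p_1^{-q}$ is eventually monotone. According as its limit is finite and positive, infinite, or zero, it is $\asymp1$, $\asymp\int^t|c_0|p_0^q$, or $\asymp\int_t^\infty|c_0|p_0^q$. In every case $d\asymp\rho$ for some $\rho\in H$, contrary to our supposition.

*Case (b).* Take $\rho\in P^-$ inside the window, with $\rho\ge\rho_0$, so large that $\eta$ has values in $I$ at all larger elements of $P^-$. As a semialgebraic function of $d$ over $H$, the difference $\ell(c)-\rho^\dagger$ has finitely many changes of sign. Hence there is a real $A_0>1$ such that it has one sign on $[A_0\rho,A\rho]$ for every real $A>A_0$. By (P), on this interval $\eta\le\kappa_A$ for some $\kappa_A\in I$.

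The ratio $d/\rho$ crosses $[A_0,A]$ in both directions at arbitrarily late times. For a late crossing in the direction opposite to that sign, (5.2) gives

$$\ln(A/A_0)\le\int e\,dt\le C+1.$$

The constant $C$ does not depend on $A$, so this is false for large $A$. $\square$

## 6 CONVERGENCE OF THE METHOD

Lemmas 5 and 6 allow us to improve any approximation $a\in H^N$ whose error is unbounded. The next lemma shows that a nested family of such approximations has a common refinement in $H^N$.

**Lemma 7.** *Let $\mathcal B$ be a non-empty set of pairs $(a,\rho)\in H^N\times H$ with $\rho\ge1$. Suppose that, for each $(a,\rho)\in\mathcal B$:*

*1) some $(\tilde a,\tilde\rho)\in\mathcal B$ has $\tilde\rho=o(\rho)$;*

*2) every $(\tilde a,\tilde\rho)\in\mathcal B$ with $\tilde\rho\le\rho$ satisfies $|\tilde a-a|=o(\rho)$;*

*3) some $y\in\mathcal M(H)$ satisfies $|y-a|\le\rho$ and $|V(y)-y'|\in\rho I$.*

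*Then there is $a_*\in H^N$ with $|a_*-a|\le\rho$ for all $(a,\rho)\in\mathcal B$.*

**Proof.** In this proof $\rho$ ranges over the radii occurring in $\mathcal B$. Take an ultrafilter on $\mathcal B$ containing all the sets $\{(\tilde a,\tilde\rho):\tilde\rho=o(\rho)\}$. Let $H^*$ and $I^*$ be the ultrapowers of $H$ and $I$. The group $I^*$ is convex, contains the derivatives of bounded elements, and meets $H$ in $I$.

Call an element *small* if its modulus is less than every $\rho$; by 1) it is then $o(\rho)$ for every $\rho$. Let $\equiv$ denote congruence modulo the convex group $\bigcap_\rho\rho I^*$. The points in 3) define $y^*\in\mathcal M(H^*)$ with

$$|y^*-a|=o(\rho)\ \text{ for all }(a,\rho)\in\mathcal B,\qquad V(y^*)\equiv(y^*)'.$$

Suppose that no $a_*$ exists. We shall construct an extension of $H$ forbidden by (A).

*The field.* Start with $K_0=H$. As long as some coordinate $p_{i+1}$ of $y^*$ is not at a small distance from any element of $K_i$, put $K_{i+1}=K_i\langle p_{i+1}\rangle$. The process stops at $K=K_k$, and $k\ge1$ by our supposition. Renumber the coordinates so that $p=(p_1,\dots,p_k)$ comes first. We claim:

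(i) $K$ is immediate over $H$;

(ii) if $\tilde p-p$ is small, then $\tilde p$ and $p$ satisfy the same semialgebraic conditions over $H$.

Indeed, for $c\in K_i$ there is $(a,\rho)\in\mathcal B$ with $|p_{i+1}-c|\ge\rho$. Then $p_{i+1}-c\sim a^{i+1}-c$ and $|a^{i+1}-c|\ge\rho/2$. Lemma 1(i) gives (i) by induction. For (ii), suppose that an $H$-isomorphism $c\mapsto\tilde c$ sending $p_1,\dots,p_i$ to $\tilde p_1,\dots,\tilde p_i$ has been defined on $K_i$. Then $\tilde p_{i+1}-\tilde c\sim a^{i+1}-\tilde c$, which has the sign of $p_{i+1}-c$. So the isomorphism extends to $K_{i+1}$.

Each remaining coordinate of $y^*$ is at a small distance from an element of $K$. These elements are the values at $p$ of Nash functions over $H$ on an open semialgebraic set. Let $n$ be a point nearest to $y^*$ in the closure of their joint graph over $H^*$. Then $w^*=y^*-n$ is small. By (ii), $n$ lies on the graph itself, and we may replace $p$ by the first $k$ coordinates of $n$. Now $n\in K^N$, and (i), (ii) still hold.

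Let $D_i=\partial/\partial p_i$ for $1\le i\le k$. Let $D_0$ be the derivation of $K$ that extends $d/dt$ and kills $p$. These derivations commute, and for $\theta\in K$

$$\theta'=D_0\theta+\sum_{i\ge1}p_i'D_i\theta.\tag{6.1}$$

Put $n_i=D_in$ and $T=\operatorname{span}(n_1,\dots,n_k)$. Then $w^*\perp T$. The first $k$ coordinates of $\sum_{i\ge1}v_in_i$ are $v_1,\dots,v_k$.

We distinguish two cases. In case 1, $|w^*|\le r$ for some small positive $r\in H$, and we put $E=K$. In case 2 there is no such element, and we put $r=|w^*|$ and $E=K\langle r\rangle$. Then $r>1$, and by (i) it is equivalent to no element of $K$. So Lemma 1(ii) applies. We write $D=r\,\partial/\partial r$ and set $D_ir=0$. In case 2, $r$ compares with each element of $K$ as with an equivalent element of $H$, so (ii) holds for $(\tilde p,r)$ and $(p,r)$ as well.

In both cases, for each $\theta\in E$ and $1\le i\le k$,

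$$|D_i\theta|\le|\theta|/\rho\quad\text{for some }\rho,\qquad\text{and hence}\quad r|D_i\theta|\le|\theta|.\tag{6.2}$$

To prove this, assume $D_i\theta\ne0$, and write $\theta\sim m_0$ and $D_i\theta\sim m_1$ with $m_0,m_1\in Hr^{\mathbb Q}$. Suppose that $m_0/m_1$ is small, and increase $p_i$ by $10|m_0/m_1|$. By (ii), the inequalities $|\theta|\le2|m_0|$ and $D_i\theta/m_1\ge1/2$ hold along the whole segment. This contradicts the mean value theorem.

*The normal fibre.* Let $S$ be the set of $w\in E^N$ such that $w\perp T$ and $n+w\in\mathcal M(E)$, with $|w|\le r$ in case 1 and $|w|=r$ in case 2. On $S$ write

$$V(n+w)=n_0+\sum_{i\ge1}v_in_i+\nu,\qquad\nu\perp T.$$

In case 1 put $\ell=r^\dagger$ and $Y=\nu-\ell w$. In case 2 put $\ell=0$, and let $Y$ be the component of $\nu$ orthogonal to $w$.

The point $w^*$ belongs to $S(H^*)$, and $(w^*)'-r^\dagger w^*=r(w^*/r)'\equiv0$. From $V(y^*)\equiv(y^*)'$ and (6.1), we obtain at $w^*$

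$$v_i\equiv p_i',\qquad\nu\equiv r^\dagger w^*,\qquad Y\equiv0.\tag{6.3}$$

The function $G=f(n+w)+\langle n_0,w\rangle+\ell|w|^2/2$ satisfies $dG=-\langle Y,dw\rangle$ along arcs in $S$. By Lemma 2, there is a finite set $\Sigma\subset E$ with $\operatorname{dist}(G,\Sigma)\le Cr|Y|$.

Fix a unit vector $e\in T\cap K^N$ and put $D_e=\sum_{i=1}^ke^iD_i$, so that $D_en=e$. For $w\in S$, orthogonality to $T$ gives

$$\langle n_i,D_ew\rangle=-\langle D_en_i,w\rangle\quad(i\ge1),\qquad\langle D_en_i,w\rangle=\langle D_ie,w\rangle\quad(i\ge0).$$

In case 2 we also have $D_ew\perp w$. It follows that

$$D_e(G(w))=-Q-\langle Y,D_ew\rangle,\qquad Q=\langle V,e\rangle-\Bigl\langle D_0e+\sum_{i\ge1}v_iD_ie,\ w\Bigr\rangle.$$

Let $c\in\Sigma$ be nearest to $G(w)$. By (6.2), $D_ew=O(1)$ and $D_e(G-c)=O(|Y|)$. Hence

$$Q+D_ec=O(|Y|).\tag{6.4}$$

In case 2, moreover, $D(G(w))=-\langle\nu,w\rangle-r\langle Y,D(w/r)\rangle$ and $D(G-c)=O(r|Y|)$. Hence

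$$\langle\nu,w\rangle/r+Dc/r=O(|Y|).\tag{6.5}$$

For fixed $c$, the left sides of (6.4) and (6.5) are semialgebraic functions of $w$ over $E$. By (P) the constants can be chosen independently of $w$. Both estimates therefore transfer to $w^*$, with some $c\in\Sigma$.

At $w^*$ we have $\langle e',w^*\rangle\in rI^*$, and $\langle D_ie,w^*\rangle$ is bounded for $i\ge1$. So (6.1), (6.3) and (6.4) give

$$\langle V(y^*),e\rangle\equiv-D_ec.$$

In case 1 the right side lies in $K$. In case 2, relations (6.3) and (6.5) give $Dc/r\equiv-r'$. For every $\rho$, by (6.2),

$$DD_ec=rD_e(Dc/r+\rho^\dagger r)=O(Dc/r+\rho^\dagger r).$$

The last argument is congruent to $-\rho(r/\rho)'$, which lies in $\rho I^*$. Hence $DD_ec\equiv0$. By Lemma 1(ii), $D_ec$ differs from an element of $K$ by $O(DD_ec)$. So in both cases $\langle V(y^*),e\rangle$ is congruent to an element of $K$.

*The derivation.* Let $e$ run through an orthonormal basis of $T$. We find that the projection of $V(y^*)-n_0$ onto $T$ is congruent to a vector in $K^N$. By (6.3), $p_i'\equiv\bar v_i$ for some $\bar v_i\in K$.

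Define the derivation $\delta=D_0+\sum\bar v_iD_i$ of $K$. By (6.1) and (6.2), $(\delta\theta-\theta')/\theta\in I^*$ for every non-zero $\theta\in K$. Let $\theta>\mathbb R$, and choose $\theta_0\in H$ with $\theta\sim\theta_0$. Then $\theta^\dagger-\theta_0^\dagger\in I^*$, while $\theta_0^\dagger$ is positive and not integrable. Therefore $\delta\theta>0$. Since $k\ge1$, this contradicts (A). $\square$

**Theorem 3.** *For every orbit of a scheme there is $a\in H^N$ such that*

$$\int^\infty\bigl(|\dot y-a'|+|V(y)-a'|\bigr)\,dt<\infty.$$

**Proof.** Suppose that $y-a$ is unbounded for every $a\in H^N$. By Lemma 6, and by Lemma 5 in a ball frame, for each $a$ there is an unbounded positive $\rho_a\in H$ with $(y-a)/\rho_a\to u_a\ne0$.

Let $\mathcal B$ consist of all pairs $(a,\rho)$ with $\rho\ge1$ and $|y-a|/\rho\to0$. This set is non-empty, and condition 2) of Lemma 7 is clear. Condition 1) holds with the pair $(a,\sqrt{\rho\rho_a})$.

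For condition 3), use the ball frame $(a,\rho)$. The infimum of $\omega$ on $S$ is an element of $H$. It is dominated by the value of $\omega$ along the orbit, which is integrable by Lemma 5. So some state over $H$ has $\omega\in I$. At this state

$$V(y)-y'=V(y)-W+\rho(Y-u')$$

has its components in $\rho I$.

Lemma 7 now gives a point $a_*$. But the pair $(a_*+\rho_{a_*}u_{a_*},\ \rho_{a_*}|u_{a_*}|/2)$ belongs to $\mathcal B$, and its ball does not contain $a_*$. This is a contradiction.

Hence $y-a$ is bounded for some $a\in H^N$. Lemma 5, in a ball frame of constant radius, shows that $|\dot y-a'|+b$ is integrable. It remains to use (3.1). $\square$

**Proof of Theorems 1 and 2.** Apply Theorem 3 to the orbit of Lemma 3. The difference $y-a$ has bounded variation. Each $a^i$ is eventually monotone and bounded above.

If $a^i$ is bounded, then $z^i$ has bounded variation and a positive limit. Call such an index inactive. For the remaining, active, indices we have $a^i\to-\infty$ and $z^i\to0$. For them

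$$|\dot z^i|=\frac{|\dot y^i|}{\chi'(z^i)}\le C|a^i|^{-\gamma/(\gamma-2)}\bigl(|(a^i)'|+|\dot y^i-(a^i)'|\bigr).$$

The right side is integrable, since $\gamma/(\gamma-2)>1$. So $x(t)$ has finite length and a limit $x_*\in X$.

Let $\kappa$ be the minimum of $1/t$ and the germs $|(a^i)'|$ with $i$ active. It eventually coincides with one of these germs, so it is not integrable. Hence there are times $t_l\to\infty$ at which

$$|V(y)-a'|+\sum_{i\text{ inactive}}|(a^i)'|<\kappa.$$

At these times $V^i<0$ for active $i$, and $V^i\to0$ for inactive $i$. By the last assertion of Lemma 3, $\mu^i>0$ for active $i$ and $\mu^i\to0$ for inactive $i$. Thus, at the points $x(t_l)$,

$$F_x=\sum_{i\text{ active}}\mu^iz^i_x-g_xv_g+o(1),\qquad\mu^i>0.$$

If the constraints are affine, the right side without its last term belongs to a fixed finitely generated cone. This cone is closed, so it contains $F_x(x_*)$, and $x_*$ is a Kuhn–Tucker point.

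If the Mangasarian–Fromovitz condition holds at $x_*$, the multipliers are bounded. Otherwise, after normalization and passage to the limit, we would obtain a non-trivial linear relation between the active gradients at $x_*$ with non-negative coefficients for the inequalities. Any limit point of the multipliers then gives the Kuhn–Tucker conditions at $x_*$. $\square$
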